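# The Optimal Average Latency of Multi-Server Coded Caching with Random Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delivery latency is studied in a network with $N$ files, $P$ servers and $K\le N$ users. Each user caches a fraction $\mu$ of the library and then connects to $\rho$ servers chosen uniformly at random. Each server has room for $N/\rho$ files, and the servers transmit successively. For integer $K\mu$, Mital, Gündüz and Ling achieved the average latency $K(1-\mu)\,\mathbb E[1/(1+J)]$, where $J$ is binomial with parameters $K\mu$ and $\rho/P$. It is shown that the optimal latency of linear schemes is asymptotically $K(1-\mu)\phi(\kappa\mu)$, where $\kappa=K\rho/P$ and $\phi$ interpolates $1/(1+j)$ linearly between integers. This holds whenever $(1-\mu)\min\{\kappa,\ \mu N+N/\kappa\}\to\infty$. In this regime nonlinear schemes gain at most a factor of $2$ asymptotically, and gain nothing if $\kappa\mu\le1$. Without any asymptotic assumption, the optimal latency over all schemes is determined within a factor of $64$. For $\mu$ close to $1$, it can be smaller than the earlier latency by an unbounded factor.

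## I. Introduction

Coded caching turns the memories of the users into a multicasting gain [1]. Coded storage across small base stations (SBSs) lets a user recover a file from whichever stations it can reach [2]. Mital, Gündüz and Ling [3] combined the two in a network whose topology is random and unknown when the memories are filled.

In their model each of $K$ users connects to $\rho$ of $P$ servers, and each server stores a $1/\rho$ fraction of the library. Write $\alpha=\rho/P$, and suppose that each user caches a fraction $\mu=t/K$ of the library, with $t$ an integer. Their main theorem [3, Theorem 3], in the closed form of [4, Corollary 7], gives the average latency

$$
T_0=\frac{K-t}{t+1}\cdot\frac{1-(1-\alpha)^{t+1}}{\alpha}
=K(1-\mu)\,\mathbb E\Big[\frac1{1+J}\Big],\qquad J\sim\mathrm{Bin}(t,\alpha), \tag{1}
$$

for successive transmissions. The journal version [4] proves optimality of the scheme under uncoded user caches and maximum distance separable (MDS) server storage.

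In this work we drop both restrictions, keeping the same storage capacity and the assumption of at least as many files as users. Let $\phi$ be the piecewise linear function with $\phi(j)=1/(1+j)$ at the integers, so that $T_0=K(1-\mu)\mathbb E[\phi(J)]$. We show that the expectation can be moved inside the convex function $\phi$. The latency

$$
T_\star=K(1-\mu)\,\phi(\alpha K\mu)
$$

is asymptotically achievable, and no linear scheme does better. Here the asymptotic regime is $\Lambda\to\infty$, where

$$
\Lambda=(1-\mu)\min\Big\{\alpha K,\ \mu N+\frac{N}{\alpha K}\Big\}
$$

and $N$ is the number of files. In the same regime, $T_\star$ is optimal among all schemes if $\alpha K\mu\le1$, and within a factor of $2$ otherwise (Theorem 9).

We also determine the optimal latency within a factor of $64$ for all parameter values (Theorem 10). This requires a second scheme for large caches, which relies on unusually well-connected servers. It can improve on (1) by an unbounded factor.

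The main difficulty lies in the lower bounds. A user decodes from $\rho$ messages jointly, and both storage and caches may be coded across files. The network therefore does not split into $P$ single-server problems. We instead process the users in sequence and use the fact that the servers of the next user are independent of everything processed so far.

In a related work, Bayat, Wan and Caire [5] route multicast messages over a random topology. Their relays are fed by a server that holds the whole library, so their delivery does not meet the storage constraint considered here. Another line of work concerns *hotplug* caching, in which a single server serves an unknown set of active users of known size [6], [7]. Tuninetti [8] showed, using Reed–Muller codes, that the classical centralized load for that number of users is achievable. Our user placement applies this idea at every server, and we do not claim it as new. We give a self-contained version with alternating maps, the algebra behind determinant codes [9], and add a delivery for servers with more users than planned. Selecting servers when storage is redundant was proposed in [3]. Our entropic bound builds on the user-by-user arguments of [10], [11] for one server, and on the conditionally independent copies of [12]. Our linear bound uses the standard uncrossing of subspaces into a chain.

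***Notations.*** We write $[j]=\{1,\dots,j\}$, $X_{\mathcal A}=(X_a)_{a\in\mathcal A}$ and $y^+=\max\{y,0\}$. A binomial coefficient $\binom ab$ is zero if $b<0$ or $b>a$.

## II. System Model

The library $W=(W_1,\dots,W_N)$ consists of $N\ge K$ independent files. Each has $F$ independent uniform symbols from a finite field $\mathbb F$. Entropies are measured in units of one file.

In the placement phase, server $p\in[P]$ stores a function $C_p$ of $W$ of $M_SF$ symbols, and user $k\in[K]$ caches a function $B_k$ of $W$ of $M_UF$ symbols. Throughout, $M_S=N/\rho$, and $M_U<N$ is rational.

In the delivery phase, user $k$ connects to a set $\mathcal Z_k$ of $\rho$ servers and requests file $d_k$. The sets $\mathcal Z_k$ are independent and uniform. The topology and the demands are then revealed to all nodes. Let $\mathcal K_p$ be the set of users connected to server $p$, and let $Q_p=|\mathcal K_p|$. Server $p$ sends to these users a message $X_p$ of $R_pF$ symbols, computed from $C_p$, as in the formal model of [4]. User $k$ must recover $W_{d_k}$ from $(X_{\mathcal Z_k},B_k)$. In particular, $(C_{\mathcal Z_k},B_k)$ determines $W$.

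With successive transmissions, the latency of a topology is $T=\max_{\mathbf d}\sum_pR_p$. Let $T^*$ be the infimum of $\mathbb E[T]$ over all schemes, fields and file sizes. Let $T^*_{\rm lin}$ be the infimum over *linear* schemes, in which all $C_p$, $B_k$ and $X_p$ are $\mathbb F$-linear. Coding across files is allowed in both classes. We set

$$
\mu=\frac{M_U}N,\quad \eta=1-\mu,\quad \alpha=\frac\rho P,\quad \kappa=\alpha K,\quad x=\kappa\mu,\quad \xi=\max\Big\{\eta,\frac1\rho\Big\}.
$$

Thus $T_\star=K\eta\,\phi(x)$ and $\Lambda=\eta\min\{\kappa,M_U+N/\kappa\}$.

The function $\phi$ is convex and decreasing, and

$$
\phi(y)=\max_{m\ge1}\frac{2m-y}{m(m+1)}, \tag{2}
$$

where the integer $m$ attains the maximum for $y\in[m-1,m]$. On that interval,

$$
\phi(y)\ge\frac1{1+y},\qquad y\,\phi(y)\le\frac m{m+1}. \tag{3}
$$

## III. Coded Storage and Coded Caching Scheme

The scheme has integer parameters $b\in[\rho]$, $n\in[K]$ and $0\le t\le n$. Let $\mathbb F$ have characteristic $2$ and at least $\max\{P,K\}$ elements. Choose Vandermonde vectors $a_1,\dots,a_P\in\mathbb F^b$, any $b$ of which are independent. Likewise choose $v_1,\dots,v_K\in\mathbb F^n$, any $n$ of which are independent.

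### A. Server Storage Placement

Let $F=b\binom nt f$, where $n$ divides $f$. An alternating $t$-linear map on $\mathbb F^n$ is specified by its values on the $\binom nt$ subsets of size $t$ of any one basis, and these values are arbitrary. We may therefore identify file $j$ with an alternating $t$-linear map

$$
W_j:(\mathbb F^n)^t\to\mathbb F^{b\times f}.
$$

Server $p$ stores $C_j^p=a_p^{\mathsf T}W_j$ for every $j$. This is an alternating map with values in $\mathbb F^f$, and it occupies $F/b$ symbols. Any $b$ of the maps $C_j^p$ determine $W_j$.

### B. User Cache Placement

User $k$ caches the map $W_j(v_k,\cdot,\dots,\cdot)$ for every $j$, or nothing if $t=0$. Extending $v_k$ to a basis shows that this map is specified by $\binom{n-1}{t-1}$ values. It therefore occupies $Ft/n$ symbols.

For a set $\mathcal A$ of $t$ users, let $C^p_{j,\mathcal A}$ be the value of $C_j^p$ at $(v_i)_{i\in\mathcal A}$. The order of the arguments does not matter in characteristic $2$. Every user in $\mathcal A$ can compute $C^p_{j,\mathcal A}$ from its cache.

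### C. Delivery Phase

Define

$$
r_{n,t}(q)=
\begin{cases}
\Big[\binom n{t+1}-\binom{n-q}{t+1}\Big]\Big/\binom nt, & q\le n,\\[2mm]
\dfrac qn\cdot\dfrac{n-t}{t+1}, & q\ge n.
\end{cases}
$$

**Lemma 1.** *For any set $\mathcal Q\subseteq\mathcal K_p$ of $q$ users, server $p$ can deliver $C^p_{d_k}$ to every $k\in\mathcal Q$ with $r_{n,t}(q)F/b$ symbols.*

*Proof.* Suppose first that $q\le n$. Extend $\mathcal Q$ to a set $\mathcal N$ of $n$ users. For each $(t+1)$-subset $\mathcal H$ of $\mathcal N$ that meets $\mathcal Q$, the server sends

$$
\sum_{k\in\mathcal H\cap\mathcal Q}C^p_{d_k,\mathcal H\setminus\{k\}},
$$

as in [1], [3]. A user $k\in\mathcal H\cap\mathcal Q$ knows all terms but its own. It thus obtains $C^p_{d_k,\mathcal A}$ for every $t$-subset $\mathcal A$ of $\mathcal N$ with $k\notin\mathcal A$, and its cache gives the others. Since $(v_i)_{i\in\mathcal N}$ is a basis, these values determine $C^p_{d_k}$. There are $\binom n{t+1}-\binom{n-q}{t+1}$ transmissions of $f$ symbols each.

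If $q>n$, split the $f$ output coordinates into $n$ equal blocks and arrange $\mathcal Q$ in a cycle. For each of the $q$ windows of $n$ consecutive users, run the delivery above so that the user in position $i$ receives block $i$ of its map. Every user occupies every position once. The total length is $q\binom n{t+1}f/n$. ∎

Different servers may use different bases, because a user recovers each map $C^p_{d_k}$ in full before combining them.

## IV. Successive SBS Transmissions

Taking $b=\rho$ gives the following theorem. For $n=K$, it reduces to the main theorem of [3].

**Theorem 2.** *If $\mu=t/n$ with $n\in[K]$ and $t$ an integer, then*

$$
T^*_{\rm lin}\le\frac1\alpha\sum_{q=0}^K\binom Kq\alpha^q(1-\alpha)^{K-q}\,r_{n,t}(q). \tag{4}
$$

*Proof.* Both memory constraints hold with equality. Apply Lemma 1 at each server with $\mathcal Q=\mathcal K_p$. Every user obtains $\rho$ coded versions of its file and decodes it. The latency is $\sum_pr_{n,t}(Q_p)/\rho$, and $Q_p\sim\mathrm{Bin}(K,\alpha)$. ∎

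**Corollary 3.** *For every $\mu$,*

$$
T^*_{\rm lin}\le T_\star\Big(1+\frac2{\kappa\eta}\Big)\Big(1+\frac1{2\sqrt\kappa}\Big)
\qquad\text{and}\qquad
T^*_{\rm lin}\le\frac{2K\eta}{1+x}.
$$

*Proof.* Fix $n$ and share memory between $t=\lfloor n\mu\rfloor$ and $t+1$. The corresponding average of $(n-t)/(t+1)$ is

$$
\bar r=(n+1)\phi(n\mu)-1.
$$

Bounding both numerators by $n-t$ also gives $\bar r\le(n-t)\phi(n\mu)\le(n\eta+1)\phi(n\mu)$. By the definition of $r_{n,t}$,

$$
R_p\le\frac{\bar r}{\rho}\cdot\frac{\max\{Q_p,n\}}n. \tag{5}
$$

For the first bound take $n=\lceil\kappa\rceil$. Then $\bar r\le(\kappa\eta+2)\phi(x)$, and

$$
\mathbb E\max\{Q_p,n\}\le n+\tfrac12\mathbb E|Q_p-\kappa|\le n+\tfrac12\sqrt\kappa .
$$

For the second take $n=K$. Since $r_{K,t}(q)\le q(1-t/K)$ and $\sum_pQ_p=K\rho$, we have $T\le K\eta$. If $\mu>0$, then (3) gives $\bar r\le\eta/\mu$, so $T\le K\eta/x$ by (5). Finally, $\min\{1,1/x\}\le2/(1+x)$. ∎

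### A. Server Selection for Large Caches

When $\eta$ is small, most of the library can be cached by all users and left out of the servers. The rest can then be stored with so much redundancy that a few servers suffice for each user. Let $\tilde Q\sim\mathrm{Bin}(K-1,\alpha)$ and $w_n=\Pr(\tilde Q\ge n-1)$. Define

$$
n^*=\max\{n\in[K]:\ w_n\ge2n\xi\}, \tag{6}
$$

with $n^*=0$ if no such $n$ exists.

**Theorem 4.** *If $n^*\ge1$, then $T^*_{\rm lin}\le4K\eta/n^*$.*

*Proof.* Put $n=n^*$, $\theta=n\eta\le1/2$ and $b=\lceil\rho w_n/2\rceil\le\rho$. All users cache the same fraction $1-\theta$ of every file. The remaining fraction $\theta$ is placed as in Section III with parameters $b$, $n$ and $t=n-1$. Each user then holds a fraction $1-\theta/n=\mu$ of the library. Each server holds $N\theta/b\le N/\rho$ files, because $w_n\ge2n\eta$.

Call a server *heavy* if $Q_p\ge n$. A heavy server serves all its users by Lemma 1, at cost

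$$
\frac\theta b\,r_{n,n-1}(Q_p)=\frac{\eta Q_p}{bn}.
$$

Let $L_k$ be the number of heavy servers in $\mathcal Z_k$, so that $\mathbb E L_k=\rho w_n$. The sum of $Q_p$ over heavy servers equals $\sum_kL_k$. The expected cost of these transmissions is therefore $K\eta\rho w_n/(bn)\le2K\eta/n$.

A user with $L_k\ge b$ can now decode. Any other user is served individually by $b$ of its servers, at total cost $\theta\,r_{n,n-1}(1)=\eta$. It remains to bound the probability of this event.

Fix $\mathcal Z_k$ and distinct $p,p'\in\mathcal Z_k$. If $\rho<P$, condition on $j$ other users being connected to $p$. The number of other users at $p'$ is then a sum of independent Bernoulli variables, $j$ with mean $\frac{\rho-1}{P-1}$ and $K-1-j$ with mean $\frac\rho{P-1}$. This sum decreases stochastically in $j$, so the events that $p$ and $p'$ are heavy have nonpositive covariance. Hence $\operatorname{Var}L_k\le\rho w_n$, which is trivially true for $\rho=P$ as well. Chebyshev's inequality gives

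$$
\Pr(L_k<b)\le\Pr\big(L_k<\tfrac12\rho w_n\big)\le\frac4{\rho w_n}\le\frac2n .
$$

The individual transmissions thus add at most $2K\eta/n$. ∎

### B. Lower Bound for Linear Schemes

For subspaces of a finite-dimensional space $\mathsf E$, write $\|\mathsf U\|=\dim(\mathsf U)/F$ and $\|\mathsf U\|_{\mathsf Y}=\|\mathsf U+\mathsf Y\|-\|\mathsf Y\|$. Given subspaces $\mathsf V_1,\dots,\mathsf V_K$, set $\mathsf Y_k^0=\mathsf E$ for all $k$. For $l\ge1$, set $\mathsf Y_0^l=0$ and

$$
\mathsf Y_k^l=\mathsf Y_{k-1}^l+\big(\mathsf Y_{k-1}^{l-1}\cap\mathsf V_k\big).
$$

By induction, $\mathsf Y_k^l\subseteq\mathsf Y_k^{l-1}$.

**Lemma 5.** *For all $m,l\ge1$, all $k$, and every subspace $\mathsf U\subseteq\mathsf E$,*

$$
\sum_{i=1}^m\|\mathsf Y_k^i\|\le\sum_{j=1}^k\|\mathsf V_j\|,
\qquad
\sum_{j=1}^K\|\mathsf U\cap\mathsf V_j\|_{\mathsf Y_{j-1}^l}\le l\,\|\mathsf U\| .
$$

*Proof.* The space $\mathsf U\cap\mathsf Y_j^i$ contains both $\mathsf U\cap\mathsf Y_{j-1}^i$ and $\mathsf U\cap\mathsf V_j\cap\mathsf Y_{j-1}^{i-1}$. These two intersect in $\mathsf U\cap\mathsf V_j\cap\mathsf Y_{j-1}^i$. Therefore

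$$
\|\mathsf U\cap\mathsf Y_j^i\|-\|\mathsf U\cap\mathsf Y_{j-1}^i\|
\ge\|\mathsf U\cap\mathsf V_j\cap\mathsf Y_{j-1}^{i-1}\|-\|\mathsf U\cap\mathsf V_j\cap\mathsf Y_{j-1}^i\|,
$$

with equality for $\mathsf U=\mathsf E$. Summed over $i\in[l]$, the right side telescopes to $\|\mathsf U\cap\mathsf V_j\|_{\mathsf Y_{j-1}^l}$. Summing also over $j\in[K]$ gives the second claim. The equality case, with $l=m$ and summed over $j\le k$, gives the first. ∎

**Theorem 6.** *For all parameters,*

$$
T^*_{\rm lin}\ge K\,\phi\Big(x+\frac\kappa N\Big)-\frac1\alpha .
$$

*Proof.* Fix a linear scheme. Draw the demands independently and uniformly, and independently of the topology.

Let $\mathsf W=\bigoplus_j\mathsf W_j$ be the space of linear forms on the library, where $\mathsf W_j$ consists of the forms on file $j$. Let $\mathsf B_k\subseteq\mathsf W$ be the span of the cache of user $k$. Let $\mathsf E_p=\mathbb F^{NF/\rho}$ be the space of coefficient vectors for the symbols stored at server $p$, and form the external direct sum

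$$
\mathsf E=\bigoplus_p\mathsf E_p,\qquad\|\mathsf E\|=N/\alpha .
$$

Let $\sigma:\mathsf E\to\mathsf W$ send a coefficient vector to the form it computes. The transmitted symbols span a subspace $\mathsf X=\bigoplus_p\mathsf X_p$ with $\mathsf X_p\subseteq\mathsf E_p$ and $\|\mathsf X\|\le T$. Define

$$
\mathsf A_k=\bigoplus_{p\in\mathcal Z_k}\mathsf E_p,\qquad
\mathsf G_k=\mathsf A_k\cap\sigma^{-1}(\mathsf B_k),\qquad
\mathsf V_{k,j}=\mathsf A_k\cap\sigma^{-1}(\mathsf B_k+\mathsf W_j).
$$

The induced map $\mathsf A_k\to\mathsf W/\mathsf B_k$ is onto, since the user can decode any file. Its kernel is $\mathsf G_k$, and $\|\mathsf A_k\|=N$. Hence

$$
\|\mathsf G_k\|\le M_U,\qquad\|\mathsf V_{k,j}\|\le M_U+1,\qquad\sum_j\mathsf V_{k,j}=\mathsf A_k .
$$

Put $\mathsf V_k=\mathsf V_{k,d_k}$. Decodability means that $\mathsf W_{d_k}\subseteq\mathsf B_k+\sigma(\mathsf X\cap\mathsf A_k)$. Every vector of $\mathsf V_k$ thus differs from a vector of $\mathsf X\cap\mathsf A_k$ by an element of $\mathsf G_k$. Since $\mathsf G_k\subseteq\mathsf V_k$,

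$$
\mathsf V_k=\mathsf G_k+(\mathsf X\cap\mathsf V_k). \tag{7}
$$

Build the spaces $\mathsf Y_k^l$ from $\mathsf V_1,\dots,\mathsf V_K$. Fix $k$ and $l$, and write $\mathsf Y=\mathsf Y_{k-1}^l$. This space depends only on the demands and connections of the first $k-1$ users, so it is independent of $(\mathcal Z_k,d_k)$. By (7), $\|\mathsf X\cap\mathsf V_k\|_{\mathsf Y}\ge\|\mathsf V_k\|_{\mathsf Y+\mathsf G_k}$. Moreover,

$$
\sum_{j=1}^N\|\mathsf V_{k,j}\|_{\mathsf Y+\mathsf G_k}
\ge\|\mathsf A_k\|_{\mathsf Y+\mathsf G_k}
=\|\mathsf A_k\|_{\mathsf Y}-\|\mathsf G_k\|_{\mathsf Y}.
$$

Averaging over $d_k$ and using $\mathsf G_k\subseteq\mathsf V_k$, we obtain

$$
N\,\mathbb E\|\mathsf X\cap\mathsf V_k\|_{\mathsf Y}+\mathbb E\|\mathsf V_k\|_{\mathsf Y}\ge\mathbb E\|\mathsf A_k\|_{\mathsf Y}. \tag{8}
$$

Given $\mathsf Y$, choose standard basis vectors of $\mathsf E$ that form a basis of $\mathsf E/\mathsf Y$. Each belongs to one server, so it lies in $\mathsf A_k$ with probability $\alpha$. The right side of (8) is therefore at least

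$$
\alpha\big(\|\mathsf E\|-\mathbb E\|\mathsf Y\|\big)=N-\alpha\,\mathbb E\|\mathsf Y\| .
$$

Now sum (8) over $k\in[K]$ and $l\in[m]$. On the left, apply the second claim of Lemma 5 with $\mathsf U=\mathsf X$ and with $\mathsf U=\mathsf E$. On the right, apply the first claim. This gives

$$
\binom{m+1}2\Big(N\,\mathbb E[T]+\frac N\alpha\Big)\ge mKN-\alpha\binom K2(M_U+1).
$$

Since $\alpha(K-1)(M_U+1)/N\le x+\kappa/N$, the theorem follows from (2). ∎

### C. Lower Bound for Arbitrary Schemes

**Theorem 7.** *Let $g,s,\lambda$ be positive integers with $gs\le K$, and let $\epsilon=\Pr(\mathrm{Bin}(g-1,\alpha)\ge\lambda)$. Then*

$$
T^*\ge\frac{gs}\lambda\left[\eta\Big(1-\frac\epsilon\xi\Big)-\frac{\alpha g(s-1)(M_U+1)}{2\lambda N}\right]. \tag{9}
$$

*In particular, taking $g=\lambda=1$, for every $s\in[K]$,*

$$
T^*\ge s\left[\eta-\frac{s-1}{2K}\Big(x+\frac\kappa N\Big)\right]. \tag{10}
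$$

*Proof.* Draw the demands and the topology as in Theorem 6. All entropies are computed for a fixed outcome of this draw, and $\mathbb E$ averages over the draw. Fix $s$ disjoint batches of $g$ users.

For each server we maintain a channel with input $C_p$ and output $Y_p$. The channels use independent randomness, so the outputs are independent given $W$. Put

$$
u_p=H(X_p\mid Y_p),\qquad y_p=I(C_p;Y_p).
$$

Initially the outputs are constant, so $\sum_pu_p\le T$ and $\sum_py_p=0$. We update the channels once per batch. They will depend only on the demands and connections of the batches already processed.

Consider the next batch $\mathcal G$. Call a server *crowded* if it is connected to more than $\lambda$ users of $\mathcal G$. For $k\in\mathcal G$, let $\mathcal O_k$ be the set of crowded servers in $\mathcal Z_k$, and let $\mathcal Z_k'=\mathcal Z_k\setminus\mathcal O_k$. Define

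$$
D_k=(B_k,C_{\mathcal O_k},Y_{\mathcal Z_k'}),\qquad h_k=H(W_{d_k}\mid D_k),
$$

$$
V_{k,p}=\big(D_k,\,W_{d_k},\,C_{\mathcal Z_k'\cap[p-1]}\big)\qquad(p\in\mathcal Z_k').
$$

The pair $(X_{\mathcal Z_k'},D_k)$ determines $W_{d_k}$, and each $X_p$ is a function of $C_p$. Hence

$$
\begin{aligned}
\sum_{p\in\mathcal Z_k'}u_p
&\ge H(X_{\mathcal Z_k'}\mid D_k)
=h_k+H(X_{\mathcal Z_k'}\mid D_k,W_{d_k})\\
&\ge h_k+\sum_{p\in\mathcal Z_k'}H(X_p\mid V_{k,p}).
\end{aligned} \tag{11}
$$

Conditional independence of the outputs gives $I(W;Y_{\mathcal Z_k'})\le\sum_{p\in\mathcal Z_k'}y_p$. Therefore

$$
H(W\mid D_k)\ge N-M_U-\frac{N|\mathcal O_k|}\rho-\sum_{p\in\mathcal Z_k'}y_p . \tag{12}
$$

The pair $(C_{\mathcal Z_k'},D_k)$ determines $W$. By the chain rule,

$$
\sum_{p\in\mathcal Z_k'}H(C_p\mid V_{k,p})=H(C_{\mathcal Z_k'}\mid D_k,W_{d_k})=H(W\mid D_k)-h_k .
$$

Combine this with (12), with $h_k\le1$, and with $\sum_{p\in\mathcal Z_k'}H(C_p)\le N-N|\mathcal O_k|/\rho$. We obtain

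$$
\sum_{p\in\mathcal Z_k'}\big[I(C_p;V_{k,p})-y_p\big]\le M_U+1. \tag{13}
$$

We now update the channels. A crowded server keeps its channel. Any other server $p$ selects each $k\in\mathcal G\cap\mathcal K_p$ with probability $1/\lambda$, and selects no user with the remaining probability. If it selects $k$, its new output is a fresh sample from the conditional law of $V_{k,p}$ given $C_p$. Otherwise it uses its old channel. In either case the selection is included in the output.

The quantities $u_p$ and $y_p$ depend only on the joint law of $(C_p,Y_p)$. Their new values are thus averages over the selection. By (11) and (13), the update has two effects:

- $\sum_pu_p$ decreases by at least $\frac1\lambda\sum_{k\in\mathcal G}h_k$;
- $\sum_py_p$ increases by at most $g(M_U+1)/\lambda$.

Since $u_p\ge0$ always, $T\ge\frac1\lambda\sum_kh_k$, where the sum is over all $gs$ processed users.

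It remains to bound $\mathbb E h_k$ for a user $k$ in batch $c$. The joint law of $(W,D_k)$ does not depend on $d_k$. The average of $h_k$ over $d_k$ is therefore at least $H(W\mid D_k)/N$. By (12) and nonnegativity, this is at least

$$
\Big(\eta-\frac{|\mathcal O_k|}\rho\Big)^+-\frac1N\sum_{p\in\mathcal Z_k}y_p
\ \ge\ \eta\Big(1-\frac{|\mathcal O_k|}{\rho\xi}\Big)-\frac1N\sum_{p\in\mathcal Z_k}y_p .
$$

The last inequality is immediate if $\xi=\eta$. If $\xi=1/\rho$, it holds because $|\mathcal O_k|$ is an integer.

We have $\mathbb E|\mathcal O_k|=\rho\epsilon$. The values $y_p$ before batch $c$ are independent of $\mathcal Z_k$, so

$$
\mathbb E\sum_{p\in\mathcal Z_k}y_p=\alpha\,\mathbb E\sum_{p=1}^Py_p\le\frac{\alpha(c-1)g(M_U+1)}\lambda .
$$

Summing over the users and over $c\in[s]$ gives (9). ∎

**Remark 8.** Theorem 7 also holds if the error probability is only required to vanish as $F\to\infty$. By Fano's inequality, each use of decodability then costs $o(1)$, and the number of uses does not depend on $F$.

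### D. Optimal Average Latency

**Theorem 9.** *For all parameters,*

$$
1-\frac3\Lambda\ \le\ \frac{T^*_{\rm lin}}{T_\star}\ \le\ \Big(1+\frac2\Lambda\Big)\Big(1+\frac1{2\sqrt\Lambda}\Big). \tag{14}
$$

*Along any sequence of systems with $\Lambda\to\infty$:*

1. *$T^*_{\rm lin}/T_\star\to1$;*
2. *$\liminf T^*/T_\star\ge1/2$;*
3. *if $\limsup x\le1$, then $T^*/T_\star\to1$.*

*Proof.* The upper bound in (14) follows from Corollary 3, since $\Lambda\le\kappa\eta\le\kappa$.

For the lower bound, take $m=\lfloor x\rfloor+1$ in (2). Using $\phi(x)\ge1/(m+1)$ and $m\ge(1+x)/2$, we get

$$
\phi\Big(x+\frac\kappa N\Big)\ge\phi(x)\Big(1-\frac{2\kappa/N}{1+x}\Big)=\phi(x)\Big(1-\frac2{M_U+N/\kappa}\Big).
$$

By (3), $1/\alpha\le K\phi(x)(\mu+1/\kappa)$. Theorem 6 now gives

$$
T^*_{\rm lin}\ge K\phi(x)\Big[\eta-\frac1\kappa-\frac2{M_U+N/\kappa}\Big]\ge T_\star\Big(1-\frac3\Lambda\Big).
$$

This proves (14) and the first claim. For the other two claims, pass to a subsequence on which $x$ has a finite or infinite limit.

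Suppose that $x\to x_0<\infty$. Then $\Lambda\to\infty$ forces $K\to\infty$, $\mu\to0$ and $\kappa/N\to0$. Use (10) with $s=\lfloor K/\max\{1,x_0\}\rfloor$. If $x_0\le1$, it gives $\liminf T^*/K\ge1-x_0/2=\phi(x_0)$, which proves the third claim. If $x_0>1$, it gives $\liminf T^*/K\ge1/(2x_0)\ge\phi(x_0)/2$.

Suppose that $x\to\infty$. Since $M_U+N/\kappa=M_U(1+1/x)$, we have $M_U\to\infty$. Also $\eta x\ge\frac12\min\{\kappa\eta,x\}\to\infty$. Fix $\delta>0$ and take

$$
s=\lfloor1/\mu\rfloor,\qquad g=\lfloor K/s\rfloor,\qquad\lambda=\lceil(1+\delta)\alpha g\rceil .
$$

Then $\alpha g\ge x-1$, and Chebyshev's inequality gives $\epsilon\le1/(\delta^2\alpha g)=o(\eta)$. Since $\xi\ge\eta$, $\alpha g\le\lambda$ and $(s-1)\mu\le\eta$, the bound (9) yields

$$
T^*\ge\frac{1-o(1)}{(1+\delta)\alpha}\;s\Big[\eta-\frac{(s-1)\mu}2\Big].
$$

Writing $1/\mu=s+\beta$ with $0\le\beta<1$, we have

$$
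s\Big[\eta-\frac{(s-1)\mu}2\Big]=\frac\eta{2\mu}+\frac{\mu\beta(1-\beta)}2\ge\frac\eta{2\mu}.
$$

By (3), $T_\star\le\eta/(\alpha\mu)$. Letting $\delta\to0$ completes the proof. ∎

The next theorem needs no asymptotic assumption.

**Theorem 10.** *Let $\Gamma=\max\{1+x,\ n^*\}$, with $n^*$ as in (6). For all $N\ge K$, $\rho\le P$ and $0\le M_U<N$, with $M_S=N/\rho$,*

$$
\frac{K(1-\mu)}{16\,\Gamma}\ \le\ T^*\ \le\ T^*_{\rm lin}\ \le\ \frac{4K(1-\mu)}\Gamma .
$$

*Proof.* The upper bound follows from Corollary 3 and Theorem 4.

If $\eta\ge1/2$, use (10) with $s=\lceil\eta K/(1+x)\rceil$. Since $\kappa\le N$, the bracket is at least $\eta/2$. Hence $T^*\ge\eta^2K/(2(1+x))\ge K\eta/(4\Gamma)$.

If $\eta<1/2$, then $\Gamma\ge1+\kappa/2$. Put $\gamma=\max\{n^*,\lceil2\kappa\rceil\}$ and $\lambda=2\gamma+2$, so that $\lambda\le8\Gamma$. The maximality of $n^*$, together with $w_{K+1}=0$, gives

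$$
\Pr(\tilde Q\ge\gamma)\le w_{n^*+1}<2(\gamma+1)\xi .
$$

For $2\kappa\le i<K-1$,

$$
\frac{\Pr(\tilde Q=i+1)}{\Pr(\tilde Q=i)}=\frac{(K-1-i)\alpha}{(i+1)(1-\alpha)}\le\frac\kappa{i+1}\le\frac12 .
$$

For $i\ge K-1$, we have $\Pr(\tilde Q=i+1)=0$. Consequently

$$
\Pr(\tilde Q\ge\lambda)\le2^{-(\gamma+2)}\cdot2(\gamma+1)\xi\le\xi/2 .
$$

Now (9) with $g=K$ and $s=1$ gives $T^*\ge K\eta/(2\lambda)\ge K\eta/(16\Gamma)$. ∎

## V. Simultaneous SBS Transmissions

When the servers use orthogonal bands, the latency of a topology is $\max_{\mathbf d}\max_pR_p$.

**Corollary 11.** *If $\Lambda\to\infty$ and $\kappa/\ln(2P)\to\infty$, the three asymptotic claims of Theorem 9 hold for simultaneous transmissions, with $T_\star/P$ in place of $T_\star$.*

*Proof.* The lower bounds follow from $\max_pR_p\ge\frac1P\sum_pR_p$. For achievability, use (5) with $n=\lceil\kappa\rceil$, and let $\hat Q=\max\{n,Q_1,\dots,Q_P\}$. For $z>0$,

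$$
e^{z\,\mathbb E\hat Q}\le e^{zn}+Pe^{\kappa(e^z-1)}\le2Pe^{n(e^z-1)} .
$$

Taking $z=\sqrt{\ln(2P)/\kappa}$ gives $\mathbb E\hat Q\le(1+o(1))n$. Finally, $\bar r/\rho\le(1+o(1))T_\star/P$, as in Corollary 3. ∎

## VI. Results and Discussions

By (1), $T_0/T_\star=\mathbb E[\phi(J)]/\phi(\mathbb EJ)$. Jensen's inequality is strict here whenever $\alpha<1$ and $t\ge2$. For every such fixed pair, Corollary 3 therefore improves (1) by a constant factor as $K\to\infty$.

The table shows the limiting latency per user as $\kappa\to\infty$ and $\alpha\to0$ with $x$ fixed. In this limit, $N\ge K$ already implies $\Lambda\to\infty$.

| $x$ | $1/2$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|
| Scheme of [3], $(1-e^{-x})/x$ | 0.787 | 0.632 | 0.432 | 0.245 |
| Optimal linear scheme, $\phi(x)$ | 0.750 | 0.500 | 0.333 | 0.200 |
| Lower bound for all schemes | 0.750 | 0.500 | 0.250 | 0.125 |

A gain is present in small networks too. Take the example $P=7$, $\rho=4$, $N=K=5$ of [3], with $M_U=2$. Equation (1) gives $1.612$. Sharing memory in (4) between $(n,t)=(3,1)$ and $(4,2)$, with weights $3/5$ and $2/5$, gives $1.579$.

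For large caches the gain can be unbounded. Take $\rho=K$, $P=K^2$ and $t=K-1$, so that $\alpha=\eta=\xi=1/K$. Then $T_0\ge1-1/e$. On the other hand, for $n\in[K]$,

$$
e^{-1}n^{1-n}\le\Pr(\tilde Q=n-1)\le w_n\le\frac1{(n-1)!},
$$

so $n^*\sim\ln K/\ln\ln K$. Theorem 10 then gives $T^*=\Theta(\ln\ln K/\ln K)$, which tends to zero.

For very small caches, the scheme of [3] is essentially optimal. When $\mu\le1/K$, its latency with memory sharing is $K\eta-\alpha\binom K2\mu$. By (10) with $s=K$, no scheme improves on this by more than $\alpha\binom K2/N$, which vanishes as the library grows.

## VII. Conclusions

We have studied the random-topology network with server storage $N/\rho$ and $N\ge K$. As $\Lambda\to\infty$, the optimal average latency of linear schemes under successive transmissions is asymptotically $K(1-\mu)\phi(\alpha K\mu)$. This value is asymptotically optimal among all schemes when $\alpha K\mu\le1$. For all parameters, the optimum over all schemes is within a constant factor of $K(1-\mu)/\Gamma$.

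Two questions are left open. For $\alpha K\mu>1$, a gap of up to $2$ remains for nonlinear schemes, as in the single-server bound of [11]. The optimal latency for server storage above $N/\rho$ is not determined here.
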